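\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{algorithm}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_k}

\title{A short convergence proof for the stochastic trust-region based algorithm TRish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the two convergence theorems of Bellavia, Morini and Rebegoldi \cite{BMR} for the TRust-region-ish (TRish) algorithm. The proof is the textbook analysis of the stochastic gradient method plus one elementary inequality, and it does not distinguish among the three forms of the step. It also gives stronger conclusions. Under bounded variance, the admissible steplength grows by the factor $2\gamma_1/\gamma_2$, where $\gamma_1>\gamma_2$ are the parameters of the method, and the asymptotic bounds shrink by at least the same factor.
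\end{abstract}

\section{Introduction}
The TRish algorithm was introduced by Curtis, Scheinberg and Shi \cite{CSS} for stochastic problems and for finite-sum problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N F_i(x),
\end{equation}
with differentiable terms $F_i$. Like the Stochastic Gradient (SG) method, it moves against a random estimate $g_k$ of the gradient. The step is normalized when $\|g_k\|$ lies in an interval $[1/\gamma_1,1/\gamma_2]$, and is an SG step otherwise. The steplength is therefore correlated with $g_k$, and the step need not be a descent direction in expectation even when $g_k$ is unbiased. This is the difficulty that a convergence proof has to overcome.

The analysis in \cite{CSS} conditions on the form of the step and on the sign of $\nabla F(x_k)^Tg_k$, and it restricts the ratio $\gamma_1/\gamma_2$. Curtis and Shi \cite{CS} allow any ratio when the variance of $g_k$ is bounded, and also cover second-order models. For the first-order method, Bellavia, Morini and Rebegoldi \cite[Theorem 2.2]{BMR} obtain smaller asymptotic bounds with a simpler argument. Theirs is the simplest proof of that theorem we have found in the literature. It treats the three forms of the step separately, using the Cauchy--Schwarz inequality and two differently weighted Young inequalities.

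In this note we prove \cite[Theorem 2.2]{BMR}, and its companion \cite[Theorem 2.3]{BMR}, without these ingredients. The change in $F$ is at most the steplength times a scalar $q_k$, the same scalar that is averaged in the analysis of SG. The key observation is that \emph{$q_k$ never exceeds half the squared error of $g_k$}. We use the mean of $q_k$ on the deterministic part of the steplength and this upper bound on the rest, so the correlation never has to be estimated.

Several ideas close to ours are known. Wang and Johansson \cite[Appendix D.3]{WJ} regard TRish as an SG method whose steplength lies in a band. Orvieto and Xiao \cite[proof of Theorem 4.8]{OX} split the steplength of another method into a deterministic part and a random remainder. Vaswani et al.\ \cite[Theorem 3]{V} and Loizou et al.\ \cite[Theorem 3.8]{Lo} handle correlated line-search and Polyak steplengths through the polarization identity. Their argument can be adapted to TRish, and we compare it with ours after Lemma \ref{lem:decrease}. What we add is to apply the splitting to $q_k$ as a whole, curvature term included, so that a single one-sided bound suffices.

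Section \ref{sec2} states the algorithm and contains the complete proof. Section \ref{sec3}, which is not needed for the results of \cite{BMR}, shows that the same argument covers every steplength below the stability threshold of the method. Section \ref{sec4} concludes.

\medskip\noindent
{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\E$ for total expectation, and $\Ek$ for expectation given the iterate $x_k$.

\section{The algorithm and convergence results}\label{sec2}
Algorithm \ref{algo} is TRish with constant parameters, as studied in \cite{BMR}, written in terms of the scalar $s_k$ that multiplies $g_k$.

\begin{algorithm}[h]
\caption{{\bf TRish}}\label{algo}
\vspace{1mm}
Given $x_0\in\R^n$, $\alpha>0$ and $0<\gamma_2<\gamma_1$, for $k=0,1,2,\ldots$
\begin{enumerate}
\item Draw an estimate $g_k$ of $\nabla F(x_k)$.
\item Set $x_{k+1}=x_k-s_kg_k$, where
\[
s_k=\begin{cases}
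\alpha\gamma_1 & \text{if } \|g_k\|<1/\gamma_1,\\
\alpha/\|g_k\| & \text{if } 1/\gamma_1\le\|g_k\|\le 1/\gamma_2,\\
\alpha\gamma_2 & \text{if } \|g_k\|>1/\gamma_2.
\end{cases}
\]
\end{enumerate}
\end{algorithm}

The only property of $s_k$ that we use is
\begin{equation}\label{eq:band}
\alpha\gamma_2\le s_k\le\alpha\gamma_1 .
\end{equation}
The finite-sum form \eqref{eq:problem} plays no role. Our assumptions are those of \cite{BMR}.

\begin{assumption}\label{H1}
The function $F$ has a finite infimum $F_*$ and an $L$-Lipschitz continuous gradient, with $L>0$.
\end{assumption}

This assumption gives the Descent Lemma \cite[Proposition A.24]{Ber},
\begin{equation}\label{eq:descent}
F(x+p)\le F(x)+\nabla F(x)^Tp+\tfrac12L\|p\|^2\qquad\text{for all }x,p\in\R^n,
\end{equation}
which is the only external result used in our proofs. The bounds on the optimality gap also require the Polyak--\L ojasiewicz condition.

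\begin{assumption}\label{H2}
For some $\mu>0$ and all $x\in\R^n$, $\ \|\nabla F(x)\|^2\ge2\mu(F(x)-F_*)$.
\end{assumption}

Taking $p=-\nabla F(x)/L$ in \eqref{eq:descent} gives $\|\nabla F(x)\|^2\le 2L(F(x)-F_*)$. Hence $\mu\le L$ unless $F$ is constant, a trivial case that we set aside.

\begin{assumption}\label{H3}
For all $k$, $\ \Ek[g_k]=\nabla F(x_k)$.
\end{assumption}

Let $V_k=\Ek[\|g_k-\nabla F(x_k)\|^2]$ be the variance of $g_k$, which is finite in both theorems below. Under Assumption \ref{H3},
\begin{equation}\label{eq:variance}
\Ek[\|g_k\|^2]=\|\nabla F(x_k)\|^2+V_k .
\end{equation}
The results are stated in terms of
\begin{equation}\label{eq:constants}
\Delta_k=\E[F(x_k)]-F_*,\qquad c=\frac{\alpha\gamma_2}{2},\qquad
\kappa=\frac{\gamma_1}{\gamma_2}-1+\alpha\gamma_1L .
\end{equation}

We begin with the expected decrease over one iteration. This is the only place where the algorithm enters.

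\begin{lem}\label{lem:decrease}
Under Assumptions \ref{H1} and \ref{H3}, if $\alpha\gamma_1L\le1$ and $V_k$ is finite, then
\begin{equation}\label{eq:decrease}
\Ek[F(x_{k+1})]\le F(x_k)-c\,\|\nabla F(x_k)\|^2+c\kappa V_k .
\end{equation}
\end{lem}

\begin{proof}
Since $\alpha\gamma_1L\le1$, expanding the square on the right shows that
\begin{equation}\label{eq:key}
q_k:=-\nabla F(x_k)^Tg_k+\tfrac12\alpha\gamma_1L\|g_k\|^2\ \le\ \tfrac12\|g_k-\nabla F(x_k)\|^2 .
\end{equation}
By \eqref{eq:descent}, \eqref{eq:band} and \eqref{eq:key},
\[
F(x_{k+1})-F(x_k)\le s_kq_k=\alpha\gamma_2q_k+(s_k-\alpha\gamma_2)q_k
\le\alpha\gamma_2q_k+\tfrac12\alpha(\gamma_1-\gamma_2)\|g_k-\nabla F(x_k)\|^2 .
\]
The claim follows on applying $\Ek$, because Assumption \ref{H3} and \eqref{eq:variance} give
\[
\Ek[q_k]=-\|\nabla F(x_k)\|^2+\tfrac12\alpha\gamma_1L\big(\|\nabla F(x_k)\|^2+V_k\big)
\le-\tfrac12\|\nabla F(x_k)\|^2+\tfrac12\alpha\gamma_1LV_k .\qedhere
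\]
\end{proof}

Lemma \ref{lem:decrease} takes the place of the three-case analysis in \cite[Lemma 2.1]{BMR}. If $\gamma_1=\gamma_2$, the term $(s_k-\alpha\gamma_2)q_k$ vanishes and what remains is the standard computation for SG \cite[\S4.1]{BCN}. Passing from SG to TRish thus costs only the inequality \eqref{eq:key}.

The argument of \cite{V,Lo} would instead rewrite $\nabla F(x_k)^Tg_k$ as a combination of three squared norms. It would then replace $s_k$ by an endpoint of \eqref{eq:band} in each of these and in the curvature term, according to sign, and regroup the four terms after averaging. The outcome is
\[
\Ek[F(x_{k+1})]\le F(x_k)-\tfrac12\alpha(2\gamma_2-\alpha\gamma_1^2L)\|\nabla F(x_k)\|^2
+\tfrac12\alpha(\gamma_1-\gamma_2+\alpha\gamma_1^2L)V_k .
\]
This also implies \cite[Theorem 2.2]{BMR}, although we have not seen it used for that purpose. Our saving over this adaptation is smaller than over \cite{BMR}: keeping $q_k$ whole avoids the decomposition and the regrouping. It also widens the steplength range when $\gamma_1/\gamma_2$ is large, since the last bound guarantees no decrease once $\alpha\gamma_1L\ge2\gamma_2/\gamma_1$.

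The main theorem concerns estimates with bounded variance.

\begin{assumption}\label{H4}
For some $M_g>0$ and all $k$, $\ V_k\le M_g$.
\end{assumption}

\begin{thm}\label{thm:gap}
Suppose that Assumptions \ref{H1}, \ref{H3} and \ref{H4} hold and that $\alpha\gamma_1L\le1$. Set
$\beta=\frac{\gamma_1^2-\gamma_2^2}{2\gamma_2}+\frac12\alpha\gamma_1^2L$, as in \cite{BMR}.
\begin{enumerate}
\item Under Assumption \ref{H2}, for all $k\ge0$,
\[
\E[F(x_k)]-F_*\le(1-2c\mu)^k\Delta_0+\frac{\kappa M_g}{2\mu}
\ \overset{k\to\infty}{\longrightarrow}\ \frac{\kappa M_g}{2\mu}
\le\frac{\gamma_2}{2\gamma_1}\cdot\frac{2\beta M_g}{\mu\gamma_2}.
\]
\item For general $F$ and all $K\ge1$,
\[
\E\left[\frac1K\sum_{k=1}^K\|\nabla F(x_k)\|^2\right]\le\frac{\Delta_1}{cK}+\kappa M_g
\ \overset{K\to\infty}{\longrightarrow}\ \kappa M_g
\le\frac{\gamma_2}{2\gamma_1}\cdot\frac{4\beta M_g}{\gamma_2}.
\]
\end{enumerate}
\end{thm}

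\begin{proof}
Total expectation in \eqref{eq:decrease} gives
\begin{equation}\label{eq:recursion}
0\le\Delta_{k+1}\le\Delta_k-c\,\E[\|\nabla F(x_k)\|^2]+c\kappa M_g ,
\end{equation}
where all terms are finite by induction on $k$.

1. Assumption \ref{H2} turns \eqref{eq:recursion} into $\Delta_{k+1}\le(1-2c\mu)\Delta_k+c\kappa M_g$, with $0<2c\mu<\alpha\gamma_1L\le1$. Iterate this inequality and sum the geometric series.

2. Sum \eqref{eq:recursion} over $k=1,\ldots,K$ and divide by $cK$.

In both items the last inequality is $\gamma_1\kappa\le2\beta$, which holds because $\gamma_1(\gamma_1-\gamma_2)\le\gamma_1^2-\gamma_2^2$.
\end{proof}

Theorem \ref{thm:gap} contains \cite[Theorem 2.2]{BMR}. That result requires $\alpha\gamma_1L<\frac{\gamma_2}{2\gamma_1}$ and has the asymptotic values $\frac{2\beta M_g}{\mu\gamma_2}$ and $\frac{4\beta M_g}{\gamma_2}$. Our steplength range is therefore larger by the factor $2\gamma_1/\gamma_2>2$, and our asymptotic values are smaller by at least that factor. For $\gamma_1=\gamma_2$, both reduce to the classical ones for SG \cite[Theorems 4.6 and 4.8]{BCN}.

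In \cite{BMR} the conclusions are written with an arrow leading directly from the expectation to its asymptotic value. The proof there establishes an upper bound that tends to this value, and the statement must be read in that way. It cannot assert an exact limit, since $M_g$ can be increased without changing the iterates.

The second theorem of \cite{BMR} replaces Assumption \ref{H4} with
\begin{equation}\label{eq:growth}
\Ek[\|g_k\|^2]\le M_2\|\nabla F(x_k)\|^2\qquad\text{for all }k .
\end{equation}
We take $M_2\ge1$, since otherwise \eqref{eq:variance} forces $\nabla F(x_k)=0$ for all $k$ and there is nothing to prove.

\begin{thm}\label{thm:nogap}
Suppose that Assumptions \ref{H1} and \ref{H3} and condition \eqref{eq:growth} hold, and that
\begin{equation}\label{eq:ours}
\alpha\gamma_1L\le1,\qquad \rho:=1-\kappa(M_2-1)>0 .
\end{equation}
\begin{enumerate}
\item Under Assumption \ref{H2},
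\[
\E[F(x_k)]-F_*\le(1-2\rho c\mu)^k\Delta_0\ \overset{k\to\infty}{\longrightarrow}\ 0 .
\]
\item For general $F$,
\[
\E\left[\frac1K\sum_{k=1}^K\|\nabla F(x_k)\|^2\right]\le\frac{\Delta_1}{\rho cK}\ \overset{K\to\infty}{\longrightarrow}\ 0 .
\]
\end{enumerate}
Moreover, \eqref{eq:ours} follows from the conditions imposed in \cite[Theorem 2.3]{BMR}, namely
\begin{equation}\label{eq:theirs}
\Big(\frac{\gamma_2}{\gamma_1}\Big)^2>1-\frac1{4M_2},\qquad \alpha<\frac1{4\gamma_2LM_2}.
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:variance} and \eqref{eq:growth}, $V_k\le(M_2-1)\|\nabla F(x_k)\|^2$. Hence \eqref{eq:decrease} gives \eqref{eq:recursion} with $\rho c\in(0,c]$ in place of $c$ and $0$ in place of $M_g$. Both items follow as in Theorem \ref{thm:gap}.

Now assume \eqref{eq:theirs} and let $r=\gamma_1/\gamma_2>1$. The first condition gives $r^2<4/3$ and $r-1<r^2-1<r^2/(4M_2)$. The second gives $\alpha\gamma_1L<r/(4M_2)$. Thus $\alpha\gamma_1L<\kappa<2/(3M_2)$, which implies \eqref{eq:ours}.
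\end{proof}

\section{TRish with larger steplengths}\label{sec3}
The condition $\alpha\gamma_1L\le1$ serves only to keep the constants simple. Suppose that $\eta:=\alpha\gamma_1L<2$, and let $e_k=g_k-\nabla F(x_k)$. Completing the square gives, in place of \eqref{eq:key},
\[
q_k=e_k^Tg_k-\frac{2-\eta}{2}\|g_k\|^2\le\frac{\|e_k\|^2}{2(2-\eta)} .
\]
Since $\Ek[q_k]=-\frac{2-\eta}{2}\|\nabla F(x_k)\|^2+\frac{\eta}{2}V_k$, the same splitting of $s_kq_k$ proves \eqref{eq:decrease} with $c$ and $\kappa$ replaced by
\[
\tilde c=\frac{\alpha\gamma_2(2-\eta)}{2},\qquad
\tilde\kappa=\frac{\gamma_1/\gamma_2-1}{(2-\eta)^2}+\frac{\eta}{2-\eta}.
\]
Under Assumption \ref{H2} we also have $0<2\tilde c\mu<\eta(2-\eta)\le1$. The bounds of Theorem \ref{thm:gap}, apart from the comparison with $\beta$, therefore hold with $\tilde c$ and $\tilde\kappa$ for every $\alpha<2/(\gamma_1L)$.

This interval cannot be enlarged. Take $n=1$, $F(x)=\frac12Lx^2$, exact gradients $g_k=Lx_k$, $\alpha=2/(\gamma_1L)$ and $0<L|x_0|<1/\gamma_1$. Then $x_{k+1}=-x_k$ for all $k$, so the optimality gap and the gradient norm are constant and positive. Assumption \ref{H4} holds for every $M_g>0$, and hence no asymptotic bound proportional to $M_g$ is possible.

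\section{Conclusions}\label{sec4}
Both convergence theorems of \cite{BMR} follow from the standard analysis of SG and the inequality \eqref{eq:key}, under weaker conditions on the parameters. The proof uses the algorithm only through \eqref{eq:band}. It therefore applies unchanged to any rule that selects the steplength from a fixed positive interval after $g_k$ has been observed.

\begin{thebibliography}{9}

\bibitem{BMR}
S.~Bellavia, B.~Morini, S.~Rebegoldi,
\emph{An investigation of stochastic trust-region based algorithms for finite-sum minimization},
arXiv:2404.13382, 2024.

\bibitem{Ber}
D.~P.~Bertsekas,
\emph{Nonlinear Programming}, 3rd ed., Athena Scientific, 2016.

\bibitem{BCN}
L.~Bottou, F.~E.~Curtis, J.~Nocedal,
\emph{Optimization methods for large-scale machine learning},
SIAM Rev., 60 (2018), pp.~223--311.

\bibitem{CSS}
F.~E.~Curtis, K.~Scheinberg, R.~Shi,
\emph{A stochastic trust region algorithm based on careful step normalization},
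INFORMS J. Optim., 1 (2019), pp.~200--220.

\bibitem{CS}
F.~E.~Curtis, R.~Shi,
\emph{A fully stochastic second-order trust region method},
Optim. Methods Softw., 37 (2022), pp.~844--877.

\bibitem{Lo}
N.~Loizou, S.~Vaswani, I.~Laradji, S.~Lacoste-Julien,
\emph{Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence},
AISTATS 2021, arXiv:2002.10542.

\bibitem{OX}
A.~Orvieto, L.~Xiao,
\emph{An adaptive stochastic gradient method with non-negative Gauss--Newton stepsizes},
arXiv:2407.04358, 2024.

\bibitem{V}
S.~Vaswani, A.~Mishkin, I.~Laradji, M.~Schmidt, G.~Gidel, S.~Lacoste-Julien,
\emph{Painless stochastic gradient: interpolation, line-search, and convergence rates},
NeurIPS 2019, arXiv:1905.09997.

\bibitem{WJ}
X.~Wang, M.~Johansson,
\emph{Bandwidth-based step-sizes for non-convex stochastic optimization},
arXiv:2106.02888, 2021.

\end{thebibliography}

\end{document}
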